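# What block-GMRES gains from unrelated right-hand sides

Claude

*Autonomous unpublished manuscript*

**Abstract**

Block-GMRES sometimes does much better than GMRES on each system separately. Morgan conjectured that, for unrelated right-hand sides, this requires better approximation of the small eigenvalues. We ask whether the accuracy of the approximate eigenvectors actually determines the block residual. We consider one cycle, with one arbitrary right-hand side and the others Gaussian. The matrix may be nonsymmetric. It is nonsingular with distinct eigenvalues, which must be real if the Gaussian vectors are real.

With probability at least $1-\delta$, the block residual norm is comparable to that of a single-vector problem in which each eigencomponent is multiplied by the error of its approximate eigenvector. The factors are polynomial in the subspace dimension, the eigenvector condition number, $1/\delta$ and the logarithm of the matrix size. Up to such factors, every digit gained by the block method requires a digit gained on some eigenvector. That eigenvector need not belong to a small eigenvalue. For normal matrices we also bound the mean gain, with a best possible constant.

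*Keywords:* Linear equations; GMRES; Block methods; Deflation; Eigenvectors; Random right-hand sides

## 1. Introduction

Block methods [7,12] solve several systems with one matrix by combining their Krylov subspaces. At equal polynomial degree, block-GMRES is at least as accurate as GMRES [9], but the difference can be negligible or very large. Morgan [6, Section 2.2] saw both kinds of behavior and related them to the Ritz values from the first cycle. He conjectured that combining the subspaces of unrelated right-hand sides pays only when it improves the approximation of the small eigenvalues.

It is well understood that good approximate eigenvectors can be sufficient for faster convergence. Upper bounds of this type are known for GMRES [13,14], for augmented subspaces [8] and for block methods [11,13]. Adding Gaussian vectors to a block can imitate a low-rank preconditioner [2]. There are also recent bounds, for symmetric matrices, on how well Gaussian block Krylov subspaces approximate invariant subspaces [1,4].

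The conjecture needs a bound in the other direction. We must show that the extra vectors cannot reduce the residual much in any other way. This is false for general right-hand sides (Example 2 below; see [5] for how freely block convergence can be prescribed). We are not aware of an earlier bound of this kind for random ones.

Here we give upper and lower bounds that match up to polynomial factors, for one cycle with Gaussian additional right-hand sides. The proof uses two familiar tools. One is the formula for deleting an observation from a least squares problem [3]. The other is conditioning on all but one direction of a Gaussian matrix, as in [10]. They fit block-GMRES because deleting an observation corresponds to deflating an eigenvector.

Section 2 has the assumptions and a summary. Section 3 studies the deflation of one eigenvector. The theorems and examples are in Section 4.

## 2. Block and non-block subspaces

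### 2.1. The setting

The following assumptions hold throughout. Arithmetic is exact, initial guesses are zero, and $\mathbb F$ is $\mathbb R$ or $\mathbb C$. The matrix $A\in\mathbb F^{n\times n}$ is nonsingular and has distinct eigenvalues $\lambda_1,\dots,\lambda_n\in\mathbb F$. Its unit eigenvectors $x_i$ are the columns of $X$, and the rows of $X^{-1}$ are $y_i^*$. Let $\kappa=\|X\|\,\|X^{-1}\|$, and note that both factors are at least one.

There are $p\ge2$ right-hand sides and $l\ge1$ block steps, with $m=pl<n$. The first right-hand side $b=\sum_i\beta_ix_i$ is fixed. We only require that GMRES does not solve its system exactly in $l$ steps, so at least $l+1$ of the $\beta_i$ are nonzero. The other right-hand sides are the columns $b^{(2)},\dots,b^{(p)}$ of a matrix $G$ with independent standard Gaussian entries in $\mathbb F$. If $b$ is also Gaussian, as in [6], we condition on it.

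Let
$$
U=\operatorname{Span}\{Ab,\dots,A^lb\},\qquad
W=U+\operatorname{Span}\{A^kb^{(j)}:1\le k\le l,\ 2\le j\le p\}.
$$
For the system $Ax=b$, the GMRES residual $r$ and the block-GMRES residual $r_B$ have norms
$$
\rho=\operatorname{dist}(b,U),\qquad \rho_B=\operatorname{dist}(b,W).
$$
We measure eigenvector errors in the same subspaces:
$$
s_i=\operatorname{dist}(x_i,U),\qquad \sigma_i=\operatorname{dist}(x_i,W),\qquad \gamma_i=s_i/\sigma_i\ge1 .
$$
Thus $\rho/\rho_B$ is the gain for the linear equations and $\gamma_i$ is the gain for the $i$th eigenvector. These subspaces are natural for eigenvectors too, since harmonic Rayleigh–Ritz is Rayleigh–Ritz for $A^{-1}$ on $U$ or $W$.

**Lemma 1.** *With probability one, $W$ has dimension $m$ and contains neither $b$ nor any $x_i$.*

**Proof.** Fix $i$. Choose $p$ disjoint sets of $l$ indices, all avoiding $i$, with $\beta_k\ne0$ on the first set. Take $b^{(j)}$ to be the sum of the eigenvectors in the $j$th set. Write the $m$ generators of $W$ in the eigenvector basis. Their rows at the chosen indices form a block triangular matrix, whose diagonal blocks are nonsingular scaled Vandermonde matrices. Since $x_i$ vanishes in these rows, the generators together with $x_i$ are independent.

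So a certain minor is a nonzero polynomial in $G$, and it is nonzero almost surely. For $b$ in place of $x_i$, use $l+1$ indices in the first set. □

### 2.2. Comparing the two methods

Let $\mathcal Q$ be the set of polynomials $q$ over $\mathbb F$ of degree at most $l$ with $q(0)=1$. Define the *damped residual norm*
$$
D=\min_{q\in\mathcal Q}\Big(\sum_{i=1}^n\sigma_i^2\,|\beta_i\,q(\lambda_i)|^2\Big)^{1/2}. \tag{1}
$$
This is the GMRES residual norm for the matrix $\operatorname{diag}(\lambda_i)$ and the right-hand side $(\sigma_i\beta_i)$. It depends on the other right-hand sides only through the errors $\sigma_i$. We will establish the following points. The first two hold with high probability and up to the factors given in Theorems 5 and 6.

*Point 1:* The block residual norm $\rho_B$ equals $D$.

*Point 2:* Block-GMRES is no better than GMRES with exact deflation of the eigenvectors that $W$ approximates much better than $U$ does. In particular, $\rho/\rho_B$ is at most $\max_i\gamma_i$.

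*Point 3:* The eigenvectors responsible for a large gain can belong to the largest eigenvalues.

## 3. Deflating one eigenvector

The first lemma is deterministic. It will keep powers of $n$ out of the bounds.

**Lemma 2.** *Let $Z$ be a subspace of dimension $d$, with $z_i=\operatorname{dist}(x_i,Z)>0$ for all $i$. Let $e$ be a unit vector orthogonal to $Z$. Then $|x_i^*e|\le z_i$, and*
$$
\sum_i(1-z_i^2)\le d\,\|X\|^2,\qquad \sum_i\frac{|x_i^*e|^2}{z_i^2}\le(d+1)\|X\|^2 .
$$

**Proof.** Let $P$ be the orthogonal projector onto $Z$. The first claim follows from $e=(I-P)e$. The first sum is $\|PX\|_F^2\le d\|X\|^2$. With $a_i=|x_i^*e|/z_i\le1$, we have
$$
a_i^2=|x_i^*e|^2+(1-z_i^2)a_i^2\le|x_i^*e|^2+1-z_i^2 .
$$
Now add over $i$ and use $\|X^*e\|\le\|X\|$. □

Next we write block residuals with polynomials, as in [12]. For a vector $\pi=(q,f)$ of polynomials of degree at most $l$, where $f=(f_2,\dots,f_p)^{\mathrm T}$, let
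$$
R(\pi)=q(A)b+\sum_{j=2}^pf_j(A)b^{(j)} .
$$
Let $\mathcal P$ be the space of those $\pi$ with $\pi(0)=0$, so $W=R(\mathcal P)$. By Lemma 1, there is almost surely a unique $(q_B,f_B)\in(1,0)+\mathcal P$ with $r_B=R(q_B,f_B)$. Taking eigencomponents gives
$$
y_i^*r_B=\beta_iq_B(\lambda_i)+(y_i^*G)f_B(\lambda_i). \tag{2}
$$
The last term is the help that the other right-hand sides give at $\lambda_i$. We want to show that it is large only when $\sigma_i$ is small.

Fix $i$, and drop that subscript. Put $\Pi=I-xx^*$ and $g=x^*G$. Then $g$ is a standard Gaussian row vector, independent of $\Pi G$.

**Lemma 3.** *Almost surely there are an inner product on $\mathcal P$, an element $k_0\in\mathcal P$, and quantities $u\in\mathbb F$, $v\in\mathbb F^{p-1}$, $\tilde\rho\ge0$, all determined by $\Pi G$, with the following property. Define $S:\mathcal P\to\mathbb F^{p-1}$ by $S(q,f)=f(\lambda)$, and set*
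$$
k=k_0+S^*g^*,\qquad \tau=u+gv .
$$
*Then*
$$
\sigma^{-2}=1+\|k\|^2,\qquad s^{-2}\le1+\|k_0\|^2, \tag{3}
$$
$$
\rho_B^2=\tilde\rho^2+\sigma^2|\tau|^2,\qquad x^*r_B=\sigma^2\tau,\qquad f_B(\lambda)=v-\sigma^2\tau\,Sk . \tag{4}
$$

**Proof.** Let $R_0$ be the map $R$ with $G$ replaced by $\Pi G$. Since $G=\Pi G+xg$ and $x$ is an eigenvector,
$$
R(\pi)=R_0(\pi)+\big(gf(\lambda)\big)x .
$$
So $\Pi R=\Pi R_0$ does not involve $g$. It is injective on $\mathcal P$ by Lemma 1. Give $\mathcal P$ the inner product with norm $\|\pi\|=\|\Pi R_0(\pi)\|$. Define $k_0$ by $x^*R_0(\pi)=\langle\pi,k_0\rangle$. Then $x^*R(\pi)=\langle\pi,k\rangle$ on $\mathcal P$.

Let $\tilde\pi=(\tilde q,\tilde f)$ minimize $\|\Pi R_0(\pi)\|$ over $(1,0)+\mathcal P$, and let $\tilde\rho$ be the minimum. This is the block problem with $x$ deflated exactly. Put $u=x^*R_0(\tilde\pi)$ and $v=\tilde f(\lambda)$. The vector $\Pi R_0(\tilde\pi)$ is orthogonal to $\Pi R_0(\mathcal P)$, so for $\pi\in\mathcal P$,
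$$
\|R(\tilde\pi+\pi)\|^2=\tilde\rho^2+\|\pi\|^2+|\tau+\langle\pi,k\rangle|^2 .
$$
The minimizer is $\pi=-\tau k/(1+\|k\|^2)$. There the value is $\tilde\rho^2+|\tau|^2/(1+\|k\|^2)$, and $\tau+\langle\pi,k\rangle=\tau/(1+\|k\|^2)$.

In the same way,
$$
\|x-R(\pi)\|^2=\|\pi\|^2+|1-\langle\pi,k\rangle|^2
$$
has minimum $\sigma^2=1/(1+\|k\|^2)$. This proves (4) and the first part of (3). Restricting the last minimization to pairs $(q,0)$ gives $s^2$. On those pairs $\langle\pi,k\rangle=\langle\pi,k_0\rangle$, so $s^2\ge1/(1+\|k_0\|^2)$. □

We now average over $g$. Define
$$
\nu_i=\frac{\sigma_i\|f_B(\lambda_i)\|}{\rho_B},\qquad d_i=\frac{|x_i^*r_B|}{\sigma_i\rho_B}.
$$
From here through Section 4.3, $C$ denotes absolute constants.

**Lemma 4.** *For every $i$ and every $t\ge1$,*
$$
\mathbb E\min\{1,\nu_i^2/t^2\}\le\frac Ct\,\mathbb E\big(d_i^2+1-\sigma_i^2\big). \tag{5}
$$

**Proof.** We prove (5) conditionally on $\Pi G$, so only $g$ is random. By (4), $d=\sigma|\tau|/\rho_B\le1$. If $u=0$ and $v=0$, then $\nu=0$, so we exclude this case. We will use that $\mathbb P(|\xi|<a)\le a$ whenever $\xi$ is a constant plus a standard real or complex Gaussian.

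From (3) and (4),
$$
\nu\le\frac{\|f_B(\lambda)\|}{|\tau|}\le\frac{\|v\|}{|\tau|}+\frac{\|S\|}{\|k\|},
$$
where a term with zero numerator is omitted. The variable $\tau/\|v\|$ is a constant plus a standard Gaussian. Take unit vectors $\pi_1,w_1$ with $S\pi_1=\|S\|w_1$. Then
$$
\|k\|\ge|\langle\pi_1,k\rangle|=\big|\langle\pi_1,k_0\rangle+\|S\|\,gw_1\big| ,
$$
so $\|k\|/\|S\|$ is at least the modulus of another such variable. Hence $\mathbb P(\nu>a)\le4/a$, and
$$
\mathbb E\min\{1,\nu^2/t^2\}=\int_0^1\mathbb P(\nu>t\sqrt a)\,da\le\frac8t . \tag{6}
$$
So (5) holds whenever $\mathbb E(d^2+1-\sigma^2)$ is at least a positive absolute constant. This covers $\tilde\rho=0$, where $d=1$. Assume now $\tilde\rho>0$. Let $\eta=\|S^*g^*\|$, which satisfies $\mathbb E\eta^2=\|S\|_F^2$ and $\mathbb E\eta^4\le3\|S\|_F^4$.

First suppose $\|S\|_F\ge1$. The Paley–Zygmund inequality gives $\mathbb P(\eta^2\ge\frac12)\ge\frac1{12}$. At least one of the vectors $k_0\pm S^*g^*$ has norm at least $\eta$, and $g$ is symmetric. So $\|k\|^2\ge\frac12$ with probability at least $\frac1{24}$. By (3), $\mathbb E(1-\sigma^2)\ge\frac1{72}$, and (6) finishes this case.

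Next suppose $\|S\|_F<1$. Write $v=\|v\|\hat v$ with $\hat v$ a unit vector, and put
$$
\zeta=|g\hat v|,\qquad \omega=(|u|^2+\|v\|^2)^{1/2},\qquad \sigma_0=(1+\|k_0\|^2)^{-1/2},\qquad \alpha=\frac{\sigma_0\omega}{\tilde\rho}.
$$
The numbers $1/\sigma$ and $1/\sigma_0$ are at least one and differ by at most $\eta$. Therefore
$$
\frac{\sigma_0}{1+\eta}\le\sigma\le\sigma_0(1+\eta).
$$
Also $\sigma^2\|Sk\|\le\frac12$ and $|\tau|\le\omega(1+\zeta)$. So (4) gives $\nu\le\alpha(1+\eta)(2+\zeta)$. The fourth moments of $\eta$ and $\zeta$ are at most 3, and thus
$$
\mathbb E\nu^2\le C\alpha^2 . \tag{7}
$$

It remains to bound $d$ from below. By symmetry, with probability at least $\frac14$ we have both $\zeta\ge\frac12$ and $\operatorname{Re}(\bar u\,gv)\ge0$. Then $|\tau|\ge\omega/2$. Since $\mathbb P(\eta>3)\le\frac19$, it follows that $\sigma|\tau|\ge\alpha\tilde\rho/8$ with probability at least $\frac18$. By (4),
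$$
\mathbb E d^2\ge\frac18\cdot\frac{\alpha^2}{64+\alpha^2}\ge\frac{\min\{1,\alpha^2\}}{520}.
$$
Now (5) follows from (6) if $\alpha\ge1$, and from (7) if $\alpha<1$. □

## 4. The main results

### 4.1. The block residual

**Theorem 5.** *Under the assumptions of Section 2.1, let $0<\delta<1$ and*
$$
\Lambda=\frac{C_0\,\kappa^2\,m\,\sqrt{p+\log(2n/\delta)}}{\delta},
$$
*where $C_0$ is a sufficiently large absolute constant. With probability at least $1-\delta$,*
$$
\frac D\Lambda\;\le\;\rho_B\;\le\;\kappa\sqrt{m+1}\;D . \tag{8}
$$
*The upper bound holds almost surely.*

**Proof.** Let $e=r_B/\rho_B$. For $q\in\mathcal Q$, the vector $q(A)b-r_B$ lies in $W$. So
$$
\rho_B=|e^*q(A)b|\le\sum_i d_i\,\sigma_i|\beta_iq(\lambda_i)| .
$$
Lemma 2 with $Z=W$ gives $\sum d_i^2\le(m+1)\|X\|^2$. The Cauchy–Schwarz inequality then gives the upper bound.

For the lower bound, add (5) over $i$ and use both sums in Lemma 2:
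$$
\mathbb E\sum_i\min\{1,\nu_i^2/t^2\}\le\frac{C(2m+1)\|X\|^2}{t}.
$$
Take $t$ to be a large enough absolute multiple of $m\|X\|^2/\delta$. By Markov's inequality, the sum on the left is less than one with probability at least $1-\delta/2$. In that event no term is truncated, so $\sum\nu_i^2<t^2$. That is,
$$
\Big(\sum_i\sigma_i^2\|f_B(\lambda_i)\|^2\Big)^{1/2}<t\rho_B . \tag{9}
$$

Each row $y_i^*G/\|y_i\|$ is standard Gaussian, and such a row $g$ has $\mathbb E\exp(\|g\|^2/4)\le2^{p/2}$. By Markov's inequality and a union bound, with probability at least $1-\delta/2$,
$$
\max_i\|y_i^*G\|\le2\|X^{-1}\|\sqrt{p+\log(2n/\delta)} . \tag{10}
$$
Now use $q=q_B$ in (1). From (2), (9), (10) and $\sigma_i\le1$,
$$
D\le\|X^{-1}r_B\|+2\|X^{-1}\|\sqrt{p+\log(2n/\delta)}\;t\rho_B\le\Lambda\rho_B . \qquad\Box
$$

No eigenvalue gap appears in $\Lambda$, and neither does the condition number of $A$. For normal matrices $\kappa=1$, so the factors are the same for every spectrum.

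The lower bound also applies to any other method whose iterate lies in the same block Krylov subspace. Examples are block-QMR and restarted block-GMRES, with or without deflated restarting, when $l$ counts all block steps taken.

### 4.2. The gain over GMRES

For a set $J$ of indices, let
$$
\rho_J=\operatorname{dist}\big(b,\ U+\operatorname{Span}\{x_i:i\in J\}\big).
$$
This is the residual norm of GMRES augmented with the exact eigenvectors in $J$.

**Theorem 6.** *Under the assumptions of Theorem 5, with probability at least $1-\delta$, every proper subset $J$ of $\{1,\dots,n\}$ satisfies*
$$
\frac{\rho_J}{\rho_B}\le\kappa\sqrt{l+1}\,\Lambda\,\max_{i\notin J}\gamma_i . \tag{11}
$$
*In particular,*
$$
\frac{\rho}{\rho_B}\le\kappa\sqrt{l+1}\,\Lambda\,\max_i\gamma_i . \tag{12}
$$

**Proof.** Suppose (8) holds. We may assume $\rho_J>0$. Let $e$ be the normalized residual of the augmented problem. It is orthogonal to $U$ and to the $x_i$ with $i\in J$. With $q$ the minimizer in (1),
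$$
\rho_J=|e^*q(A)b|\le\sum_{i\notin J}\frac{|e^*x_i|}{s_i}\;\gamma_i\;\sigma_i|\beta_iq(\lambda_i)| .
$$
By Cauchy–Schwarz and Lemma 2 with $Z=U$, this is at most $\kappa\sqrt{l+1}\,D\max_{i\notin J}\gamma_i$. Now use $D\le\Lambda\rho_B$. Taking $J$ empty gives (12). □

Since (11) holds for all $J$ at once, $J$ may be chosen after the run. Taking $J=\{i:\gamma_i>t\}$ shows that block-GMRES cannot beat exact deflation of those eigenvectors by more than $\kappa\sqrt{l+1}\,\Lambda t$. This is Point 2.

We can also take $J$ to be a set of large eigenvalues whose removal would do little for GMRES. Then (11) says that a large gain must come from improved eigenvectors outside $J$. This is the form in which the conjecture in [6] is true. Example 3 shows that the condition on the large eigenvalues is needed.

### 4.3. Small gains for normal matrices

The factors in Theorem 6 hide gains that are close to one. For normal matrices these can be treated directly. Note that $\sigma_i^{-2}-1=\cot^2\angle(x_i,W)$.

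**Theorem 7.** *In addition to the assumptions of Section 2.1, let $A$ be normal. Then*
$$
1-\frac{\mathbb E\rho_B^2}{\rho^2}\le\mathbb E\max_i\cot^2\angle(x_i,W), \tag{13}
$$
$$
1-\frac{\mathbb E\rho_B^2}{\rho^2}\le\Big(m(l+1)\max_i\big(\mathbb E\gamma_i^2-1\big)\Big)^{1/2}. \tag{14}
$$

**Proof.** We may assume that every $\mathbb E\sigma_i^{-2}$ is finite, since otherwise both bounds are infinite. Here $y_i=x_i$. We have $r-r_B\in W$ and $q_B(A)b-r\in U$, so $r^*r_B=\rho_B^2$ and $r^*q_B(A)b=\rho^2$. Using (2) and (4), with the subscripts restored,
$$
\rho^2-\rho_B^2=-\sum_i(r^*x_i)\,g_if_B(\lambda_i)
=\sum_i(r^*x_i)\big[(x_i^*r_B)\,g_iS_ik_i-g_iv_i\big]. \tag{15}
$$

The variable $g_iv_i$ is integrable, because
$$
\mathbb E|g_iv_i|^2=\mathbb E\|v_i\|^2\le\mathbb E|\tau_i|^2\le\rho^2\,\mathbb E\sigma_i^{-2}.
$$
Its mean is zero, since $g_i$ is independent of $v_i$. Let $\eta_i=\|S_i^*g_i^*\|$. By (3),
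$$
|g_iS_ik_i|\le\eta_i(\sigma_i^{-2}-1)^{1/2},\qquad
\mathbb E\eta_i^2=\mathbb E\|k_i\|^2-\mathbb E\|k_{0,i}\|^2\le\mathbb E\sigma_i^{-2}-s_i^{-2}.
$$
Take expectations in (15) and apply Cauchy–Schwarz. This gives $1-\mathbb E\rho_B^2/\rho^2\le(\Delta_1\Delta_2)^{1/2}$, where
$$
\Delta_1=\mathbb E\sum_i\frac{|x_i^*r_B|^2}{\rho^2}\,(\sigma_i^{-2}-1),\qquad
\Delta_2=\sum_i\frac{|x_i^*r|^2}{\rho^2}\,\big(\mathbb E\sigma_i^{-2}-s_i^{-2}\big).
$$

Since $\rho_B\le\rho$ and $s_i\le1$, both $\Delta_1$ and $\Delta_2$ are at most the right side of (13). This proves (13). For (14), the bound $|x_i^*r_B|\le\sigma_i\rho$ gives $\Delta_1\le\mathbb E\sum_i(1-\sigma_i^2)=m$. Lemma 2 with $Z=U$ gives $\Delta_2\le(l+1)\max_i(\mathbb E\gamma_i^2-1)$. □

### 4.4. Examples

The examples are analytic. They show the range of the theorems and the need for their hypotheses.

**Example 1.** Matrices 2 and 3 of [6] have the form $A=\Omega+N$. Here $\Omega$ is diagonal with consecutive integer entries, and $N$ has ones on the superdiagonal. From $N\Omega-\Omega N=N$ we get $A=e^N\Omega e^{-N}$. The columns of $e^N$ have norms between 1 and 1.51, so $\kappa\le1.51e^2<12$ for every $n$. Thus Theorems 5 and 6 apply to these nonsymmetric matrices with $\kappa$ bounded.

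**Example 2.** The right-hand sides must be unrelated. Let all $\beta_i$ be nonzero, and take $p=2$ with $b^{(2)}=A^{-1}b$ in place of a Gaussian vector. Then $W=\operatorname{Span}\{b,\dots,A^lb\}$ and $\rho_B=0$. But $W$ contains no eigenvector, because $l+1<n$. So $D>0$ and every $\gamma_i$ is finite.

**Example 3.** This example establishes Point 3. It also shows that the first power of $\max\gamma_i$ in (12) cannot be lowered. Let $n=11$, $p=2$, $l=3$, $b=(1,\dots,1)^{\mathrm T}$, and
$$
A=\operatorname{diag}(I+\varepsilon\Omega,\ 2,\ 3),\qquad \Omega=\operatorname{diag}(1,\dots,9).
$$
Split $[b,\ b^{(2)}]$ into its first nine rows $B_1$ and its last two rows $B_2$. Almost surely $B_2$ is nonsingular. By Lemma 1 applied to $\Omega$, almost surely $M=[B_1,\Omega B_1,\Omega^2B_1,\Omega^3B_1]$ has rank 8 and has no coordinate vector in its range. Fix such a $b^{(2)}$ and let $\varepsilon\to0$. The positive constants $c,c'$ below do not depend on $\varepsilon$.

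*The linear equations.* Interpolating $q\in\mathcal Q$ at $1+\varepsilon$, $1+2\varepsilon$, 2 and 3 gives $1=q(0)\le c'\|q(A)b\|/\varepsilon$. So $\rho\ge c\varepsilon$. For the block method take $\pi(z)=(1-z)^2(e_1+zw)$, where $w$ solves
$$
B_2e_1+\operatorname{diag}(2,3)B_2w=0 .
$$
The last two entries of $R(\pi)$ vanish, and the others are $O(\varepsilon^2)$. Hence $\rho/\rho_B\ge c/\varepsilon$.

*The nine smallest eigenvalues.* The first nine entries of any vector in $W$ form a vector in the range of $M$. So $\sigma_i\ge c$ and $\gamma_i\le c'$ for $i\le9$.

The smallest Ritz value also improves by only a bounded factor. The top parts of vectors in the block Krylov subspace lie in the range of $M$, where the Rayleigh quotient of $\Omega$ is at least $1+c$. So the block Ritz value has error at least $c\varepsilon$. The non-block subspace contains $(A-2I)(A-3I)b$, so its Ritz value has error at most $8\varepsilon$.

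*The two largest eigenvalues.* The polynomials $z(z-1)(z-3)$ and $z(z-1)(z-2)$ show that $s_{10},s_{11}\le c'\varepsilon$. For $\pi\in\mathcal P$, write $\pi(z)=\sum_{j=0}^3(z-1)^jw_j$. Suppose the first nine entries of $R(\pi)$ have norm $a$. Since $M$ has full column rank, $\|w_j\|\le c'a/\varepsilon^j$. Also $\pi(0)=0$ gives $w_3=w_0-w_1+w_2$. So the last two entries of $R(\pi)$ are at most $c'a/\varepsilon^2$, and $\sigma_{10},\sigma_{11}\ge c\varepsilon^2$.

Thus $\max_i\gamma_i\le c'/\varepsilon$, and the gain $\rho/\rho_B$ is at least a constant times $\max_i\gamma_i$. It is unbounded, while the gains for the nine smallest eigenvectors stay bounded.

**Example 4.** Some dependence on $\kappa$ is necessary. Let $n=5$, $p=l=2$ and $b=(1,\dots,1)^{\mathrm T}$. Let $N$ be zero except for the subdiagonal $(1,1,\varepsilon,\varepsilon)$, and put
$$
A=I+N+\varepsilon'\operatorname{diag}(1,\dots,5).
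$$
For $\varepsilon>0$, the only eigendirection of $I+N$ is $e_5$. So we can choose $0<\varepsilon'\le\varepsilon$ such that every $x_i$ is within $\varepsilon$ of $\pm e_5$.

Almost surely, as $\varepsilon\to0$, $W$ tends to the four-dimensional subspace $\operatorname{Span}\{b,b^{(2)},e_2,e_3\}$. This subspace contains $b$ but not $e_5$. Meanwhile $\rho$ has a positive limit, since $b$, $Nb$ and $N^2b$ remain independent at $\varepsilon=0$. So $\rho/\rho_B\to\infty$ while all $\gamma_i$ stay bounded.

**Example 5.** The constant one in (13) is best possible. Let $\mathbb F=\mathbb C$, $l=1$ and $b=(1,\dots,1)^{\mathrm T}$, with $A$ diagonal and unitary. Then $W$ is the sum of $U$ and a uniformly distributed subspace of $U^\perp$ of dimension $p-1$. So the left side of (13) equals $(p-1)/(n-1)$.

Here $s_i^2=1-1/n$, and $1-\gamma_i^{-2}$ has the $\operatorname{Beta}(p-1,n-p)$ distribution. For positive integers $j<n-p$, this gives
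$$
\mathbb E(\gamma_i^2-1)^j=\prod_{a=0}^{j-1}\frac{p-1+a}{n-p-1-a},\qquad\text{so}\qquad
\mathbb E\max_i(\gamma_i^2-1)\le n^{1/j}\,\frac{p+j}{n-p-j}.
$$
Take $p=\lceil\sqrt n\rceil$ and $j=\lceil\log^2n\rceil$. Both sides of (13) are then $(1+o(1))p/n$.

## 5. Conclusion

For one cycle with Gaussian additional right-hand sides, and a matrix with distinct eigenvalues and well conditioned eigenvectors, the errors of the approximate eigenvectors determine the block-GMRES residual up to polynomial factors. A large gain over GMRES therefore requires a comparable gain on some eigenvector. So the mechanism proposed in [6] is correct in this setting, although it can act through the large eigenvalues.

Several questions remain. We do not claim that the powers of $m$ and $\kappa$ in Theorems 5 and 6 are optimal, and they are too large to predict the modest gains in the tables of [6]. Real Gaussian vectors with complex eigenvalues are not covered, and would require deflating conjugate pairs. Finally, the residuals become dependent after a restart. So our results do not compare later cycles of restarted block-GMRES with the corresponding cycles of restarted GMRES.

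## References

[1] T. Chen, E.N. Epperly, R.A. Meyer, C. Musco, A. Rao, Does block size matter in randomized block Krylov low-rank approximation?, arXiv:2508.06486, 2025.

[2] T. Chen, C. Huber, E. Lin, H. Zaid, Preconditioning without a preconditioner: faster ridge-regression and Gaussian sampling with randomized block Krylov subspace methods, Preprint, 2025.

[3] R.D. Cook, S. Weisberg, Residuals and Influence in Regression, Chapman and Hall, New York, 1982.

[4] D. Kressner, N. Shao, Sharp bounds for cluster robustness of randomized small-block Lanczos methods, arXiv:2612.20030, 2026.

[5] M. Kubínová, K.M. Soodhalter, Admissible and attainable convergence behavior of block Arnoldi and GMRES, SIAM J. Matrix Anal. Appl. 41 (2020) 464–486.

[6] R.B. Morgan, Restarted block-GMRES with deflation of eigenvalues, Appl. Numer. Math. 54 (2005) 222–236.

[7] D.P. O'Leary, The block conjugate gradient algorithm and related methods, Linear Algebra Appl. 29 (1980) 293–322.

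[8] Y. Saad, Analysis of augmented Krylov subspace methods, SIAM J. Matrix Anal. Appl. 18 (1997) 435–449.

[9] Y. Saad, M.H. Schultz, GMRES: A generalized minimal residual algorithm for solving nonsymmetric linear systems, SIAM J. Sci. Statist. Comput. 7 (1986) 856–869.

[10] A. Sankar, D.A. Spielman, S.-H. Teng, Smoothed analysis of the condition numbers and growth factors of matrices, SIAM J. Matrix Anal. Appl. 28 (2006) 446–476.

[11] C.E. Schaerer, D.B. Szyld, P.J. Torres, A posteriori superlinear convergence bounds for block conjugate gradient, arXiv:2107.10320, 2021.

[12] V. Simoncini, E. Gallopoulos, Convergence properties of block GMRES and matrix polynomials, Linear Algebra Appl. 247 (1996) 97–119.

[13] V. Simoncini, D.B. Szyld, On the occurrence of superlinear convergence of exact and inexact Krylov subspace methods, SIAM Rev. 47 (2005) 247–272.

[14] H.A. van der Vorst, C. Vuik, The superlinear convergence behaviour of GMRES, J. Comput. Appl. Math. 48 (1993) 327–341.
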